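# How Much Must a Learner Forget? Derandomization, counted in bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negrea, Dziugaite and Roy restore uniform convergence for a learned predictor by replacing it with its conditional distribution given partial information about the training sample. We ask how little information has to be given up. Say that conditioning *forgets $k$ bits* if it leaves at most $2^k$ candidates for the entire dataset. We show that each forgotten bit can halve the description length in Occam's bound. For Gaussian linear regression with $n$ examples in dimension $d=e^{o(\sqrt n)}$, the exchange rate is exact for every algorithm of bounded risk: forgetting $k$ bits can restore uniform convergence if and only if the algorithm's own outputs converge uniformly on samples of size $2^kn$. This equivalence fails in very high dimension, where the worst-case number of bits is governed by an iterated logarithm. For classifiers of small risk $p$ on $\{0,1\}^d$, the worst-case number of bits needed for a fixed accuracy is $\log_2d-\log_2\log_2(1/p)+O(1)$.

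## 1. Introduction

A learning algorithm can have small risk and zero training error even though no nonrandom class containing its typical outputs has uniformly small generalization error (Nagarajan and Kolter, 2019). Negrea, Dziugaite and Roy (2020), henceforth NDR, responded by applying uniform convergence to a *surrogate* of the learned predictor $\hat h$. Their general recipe is to take the conditional distribution of $\hat h$ given a $\sigma$-field. This preserves the expected risk, and it succeeds when the surrogate lies in a *structural Glivenko–Cantelli* (SGC) sequence of classes.

Forgetting everything always works, so the issue is how much can be kept. For one classifier on a $d$-dimensional hypercube, NDR ask how many bits must be forgotten. They show that erasing $\log_2n+\frac12\log_2d+\omega(1)$ bits from *each* of the $n$ examples is enough. For minimum norm interpolation, their surrogate discards the whole vector of label noise.

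We pose the question for arbitrary algorithms and optimize over all $\sigma$-fields. One might expect that forgetting $k$ bits of an $H$-bit hypothesis leaves complexity $H-k$. With a well-chosen $\sigma$-field, it leaves complexity $H/2^k$. Consequently, in the two examples of NDR, any diverging *total* number of bits suffices (under mild size restrictions), and no bounded number does.

Other responses to Nagarajan and Kolter keep the predictor and weaken the notion of convergence. Zhou, Sutherland and Srebro (2020) strengthen NDR's negative result in a particular regression model, and then restrict the supremum to interpolators. Koehler et al. (2021) bound that restricted supremum by a Gaussian width. Gaussian width reappears below as the quantity that determines the cost of two-sided convergence. We know of no earlier general upper bound, or any lower bound, on the number of bits to be forgotten.

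Several ingredients are borrowed. Hiding a sample among ghost samples underlies the conditional mutual information of Steinke and Zakynthinou (2020). Random rotations of a circle are familiar from numerical integration (Cranley and Patterson, 1976). The proof of Theorem 3.2 is a relative of the probabilistic construction of averaging samplers (see Zuckerman, 1997), and the threshold $\log d$ parallels the optimal seed length of an extractor (Radhakrishnan and Ta-Shma, 2000). The regression results rest on Talagrand's majorizing measure theorem.

### 1.1 Contributions

The paper's results consist in:

1. Proving that, for every algorithm with finitely many outputs and bounded loss, forgetting $k$ bits can divide the complexity term of Occam's bound by $2^k$ (Theorem 3.2).
2. Characterizing, algorithm by algorithm, the number of bits needed in Gaussian linear regression when $\log d=o(\sqrt n)$ (Theorem 4.4).
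3. Showing that some restriction on $d$ is unavoidable. For algorithms at the borderline of uniform convergence, the sharp worst-case condition is that $k$ outgrow the number of logarithms needed to bring $d$ down to $n$ (Theorem 4.5).
4. Determining the worst-case number of bits for hypercube classifiers up to an additive constant. The lower bound holds even if that many bits are forgotten from every example (Theorems 5.1 and 5.2).

## 2. Preliminaries

Let $S\sim\mathcal D^n$ be a sample from a standard Borel space, let $\hat h$ be a measurable function of $S$, and let $\ell\ge0$ be a loss. For a distribution $P$ on hypotheses, $L_{\mathcal D}(P)$ and $L_S(P)$ are the $P$-averages of risk and empirical risk. We write $Pf=\int f\,dP$ and identify hypotheses with point masses. An algorithm *interpolates* if $L_S(\hat h)=0$ a.s.

For a nonrandom class $G$ of distributions and a random distribution $Q$, put
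$$\Delta_m(G)=\mathbb E_{S'\sim\mathcal D^m}\sup_{P\in G}|L_{\mathcal D}(P)-L_{S'}(P)|,\qquad \mathrm{UC}^\eta(Q)=\inf\{\Delta_n(G):\mathbb P(Q\in G)\ge1-\eta\}.$$
In a sequence of learning problems indexed by $n$, nonrandom classes $G_n$ are *typical* for $Q_n$ if $\mathbb P(Q_n\in G_n)\to1$. We say that $Q_n$ is *SGC at sample size $m_n$* if $\Delta_{m_n}(G_n)\to0$ for some typical classes. The default is $m_n=n$.

The letters $c,C$ denote positive universal constants, and $g$ is a standard Gaussian vector. We use two known results.

**(T1)** (Talagrand, 2014, Theorem 2.4.1.) Every nonempty bounded $V\subset\mathbb R^d$ has subsets $V_l$ with $|V_l|\le2^{2^l}$ and
$$\sup_{v\in V}\sum_{l\ge0}2^{l/2}\operatorname{dist}(v,V_l)\le C\,\mathbb E\sup_{v\in V}\langle g,v\rangle .$$

**(T2)** (Liaw et al., 2017, Theorems 1.3 and 1.4, extending work of Schechtman.) Let $A$ be a standard Gaussian matrix with $m$ rows, and let $\Psi(\xi)=\|A\xi\|-\sqrt m\|\xi\|$. For a universal $C_0$, all $\xi\ne\xi'$ and all bounded $V$,
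$$\mathbb E\exp\frac{(\Psi(\xi)-\Psi(\xi'))^2}{C_0\|\xi-\xi'\|^2}\le2,\qquad \mathbb E\sup_V\Psi^2\le C\Big(\mathbb E\sup_{\xi\in V}\langle g,\xi\rangle\Big)^2+C\sup_{\xi\in V}\|\xi\|^2 .$$
The second inequality is their tail bound, integrated.

## 3. Surrogates That Forget Few Bits

As in NDR, a $\sigma$-field $\mathcal F$ may live on an extension of the probability space. Its surrogate $Q_{\mathcal F}$ is the conditional distribution of $\hat h$ given $\mathcal F$, so $\mathbb EL_{\mathcal D}(Q_{\mathcal F})=\mathbb EL_{\mathcal D}(\hat h)$.

**Definition 3.1.** For an integer $k\ge0$, $\mathcal F$ *forgets at most $k$ bits* if the conditional distribution of $S$ given $\mathcal F$ is a.s. supported on at most $2^k$ datasets.

Erasing $j$ bits of each example thus forgets $nj$ bits. We will repeatedly use the following observation:
$$\text{for a distribution on at most $M$ points, the atoms of mass below $\varepsilon/M$ have total mass at most $\varepsilon$.}\tag{1}$$

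**Theorem 3.2 (Each forgotten bit halves the description length).** *Suppose that $\ell\in[0,1]$ and that $\hat h$ takes at most $N$ values. For every $k\geq0$ and $\eta\in(0,1)$, some $\mathcal F$ forgetting at most $k$ bits satisfies*
$$\mathrm{UC}^\eta(Q_{\mathcal F})\le\sqrt{\frac{\ln2+2^{-k}\ln(2^kN/\eta)}{2n}} .$$
*If moreover $L_{\mathcal D}(\hat h)\le p$ a.s., with $0<p<1$, then some such $\mathcal F$ satisfies*
$$\mathrm{UC}^\eta(Q_{\mathcal F})\le p+\frac{2}{\ln(1/p)}\Big(\sqrt p+\frac{\ln(2^kN/\eta)}{2^kn}\Big).$$

For $k=0$ the first inequality is the usual bound for a finite class. Hiding $S$ among $M-1$ independent ghost samples would not give the improvement, because the resulting $N^M$ possible lists cancel the gain from averaging. We use only $MN$ lists, each of which individually looks independent.

*Proof.* Put $M=2^k$ and let $\mu$ be the law of $\hat h$. Choose a map $\Phi$ from the circle $[0,1)$ to datasets that carries Lebesgue measure to $\mathcal D^n$, such that $h=\hat h\circ\Phi$ is constant on each of at most $N$ arcs.

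Given angles $\theta_1,\dots,\theta_M$, take independent uniform $U\in[0,1)$ and $J\in\{1,\dots,M\}$. Since $\Phi(U+\theta_J)\sim\mathcal D^n$, we may extend the probability space so that $S=\Phi(U+\theta_J)$. Then $\mathcal F=\sigma(U)$ forgets at most $k$ bits. Its surrogate is $Q_U$, where
$$Q_u=\frac1M\sum_{j}\delta_{h(u+\theta_j)}.$$
The circle splits into at most $MN$ arcs on which $Q_u$ is constant. Let $G$ collect the values on arcs of length at least $\eta/(MN)$. Then $\mathbb P(Q_U\in G)\ge1-\eta$, whatever the angles.

Now draw the angles independently and uniformly. For every function $f$ on hypotheses,
$$\mathbb E_\theta\max_{P\in G}e^{M\,Pf}\le\frac{MN}\eta\int_0^1\mathbb E_\theta\prod_je^{f(h(u+\theta_j))}\,du=\frac{MN}\eta(\mu e^f)^M.\tag{2}$$
Apply (2) to $f=\pm t(L_{S'}-L_{\mathcal D})$, where $t>0$ and $S'$ is an independent sample, and add the two bounds. Using $x^M+y^M\le(x+y)^M$, Jensen's inequality and Hoeffding's lemma,
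$$Mt\,\mathbb E_\theta\Delta_n(G)\le\ln\frac{MN}\eta+M\,\mathbb E_{S'}\ln(\mu e^f+\mu e^{-f})\le\ln\frac{MN}\eta+M\Big(\ln2+\frac{t^2}{8n}\Big).$$
Optimize $t$, and fix angles that do at least as well as the average.

For the second bound take $f=tnL_{S'}$ with $t=\frac12\ln(1/p)$. Then $\mathbb E_{S'}\mu e^f\le\exp(npe^t)=\exp(n\sqrt p)$. The same argument gives
$$Mtn\,\mathbb E\max_{P\in G}L_{S'}(P)\le\ln(MN/\eta)+Mn\sqrt p.$$
Finally, $|L_{\mathcal D}-L_{S'}|\le p+L_{S'}$ on $G$. ∎

## 4. Overparameterized Linear Regression

Theorem 3.2 suggests that forgetting $k$ bits is worth a factor $2^k$ in sample size. In regression we can decide whether this is true of the generalization error itself. All proofs for this section are in Appendix B.

### 4.1 Construction

Let $Y=X\beta+Z$, where $X=W\Sigma^{1/2}$, the $n\times d$ matrix $W$ is standard Gaussian, and $Z\sim N(0,\sigma^2I_n)$ is independent of $W$. The noise level $\sigma>0$ is fixed. The dimension $d\ge n$, the nonsingular covariance $\Sigma$ and the vector $\beta$ may depend on $n$. With squared loss and $v(b)=\Sigma^{1/2}(b-\beta)$,
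$$L_{\mathcal D}(b)=\sigma^2+\|v(b)\|^2,\qquad L_S(b)=\tfrac1n\|Wv(b)-Z\|^2 .$$
Throughout, $\hat\beta$ is an arbitrary algorithm of *bounded risk*, meaning $\limsup_n\mathbb EL_{\mathcal D}(\hat\beta)<\infty$. The *width* $w(K)$ of a set of predictors is defined by
$$w(K)^2=\mathbb E\sup_{b\in K}\langle g,v(b)\rangle^2 .$$

### 4.2 Failure of uniform convergence when too little is forgotten

**Lemma 4.1 (Two lower bounds for surrogate classes).** *If $\sup_{P\in G}P\|v\|^2<\infty$, then*
$$m\Delta_m(G)+\sup_{P\in G}P\|v\|^2\ \ge\ \max\Big\{\mathbb E\sup_{P\in G}P\big[\langle g,v\rangle^2\big],\ \ \sigma\sqrt m\;\mathbb E\sup_{P\in G}\langle g,Pv\rangle\Big\}.$$

The first term of the maximum limits what any $\sigma$-field can achieve.

**Lemma 4.2 (A bit is worth at most a factor of two).** *Suppose $\mathcal F_n$ forgets at most $k_n$ bits and $Q_{\mathcal F_n}$ is SGC at sample size $m_n\ge n$. Then $\hat\beta$ has typical classes with $w(K_n)^2=o(2^{k_n}m_n)$. If $\hat\beta$ interpolates and $m_n=n$, then $k_n\to\infty$.*

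### 4.3 Introducing a surrogate

For the converse we combine chaining with $T$ rounds of rotations, each acting within the cells of a finer partition than the last.

**Proposition 4.3 (Chaining with rotations).** *Let $\kappa_1\ge6$ be an integer and $\kappa_{t+1}=\lfloor2^{\kappa_t/2}\rfloor$. Let $T\ge1$ satisfy $\kappa_{T+1}\ge\log_2d$. Suppose that $\mathbb P(\hat\beta\in K)\ge1-\eta>0$ and that $L_{\mathcal D}\le R^2$ on $K$. For every integer $s\ge0$, some $\mathcal F$ forgetting at most $sT$ bits satisfies*
$$\mathrm{UC}^{\eta+2^{-\kappa_1}}(Q_{\mathcal F})\le\alpha^2+2R\alpha,\qquad\text{where }\ \alpha^2=C\,\frac{2^{-s}w(K)^2+2^{\kappa_1}R^2}{n}.$$

When $\log d=o(\sqrt n)$, one round is enough and the bound matches Lemma 4.2.

**Theorem 4.4 (Each forgotten bit doubles the sample).** *Suppose $\log d=o(\sqrt n)$. For every algorithm of bounded risk and every sequence $k_n$, the following are equivalent.*

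* *(a) Some $\sigma$-fields forgetting at most $k_n$ bits have an SGC surrogate.*
* *(b) The predictor $\hat\beta$ itself, still trained on $n$ examples, is SGC at sample size $2^{k_n}n$.*
* *(c) The predictor $\hat\beta$ has typical classes with $w(K_n)^2=o(2^{k_n}n)$.*

*The implications (a)$\Rightarrow$(b)$\Leftrightarrow$(c) hold without the restriction on $d$.*

In higher dimension, the extra rounds in Proposition 4.3 turn out to be necessary. Let $\tau_n$ be the least $t\ge1$ such that applying $\log_2$ to $d$ a total of $t$ times gives a number at most $n$. Call an algorithm *borderline* if it has bounded risk and typical classes with $w(K_n)^2=O(n)$. Such an algorithm satisfies (b) whenever $k_n\to\infty$.

**Theorem 4.5 (An iterated logarithm in general dimension).** *Fix any sequence of regression problems with $d\ge n^2$. Every borderline algorithm satisfies (a) if and only if $k_n/\tau_n\to\infty$. When this condition fails, there is a counterexample that interpolates and has $\mathbb EL_{\mathcal D}(\hat\beta)\to\sigma^2$.*

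In particular, no number of bits depending on $n$ alone suffices for all consistent borderline interpolators.

We finish with NDR's example. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. Let $j^*$ be the least $j$ with $\sum_{i>j}\lambda_i\ge b_0n\lambda_{j+1}$, where $b_0$ is the universal constant of Bartlett et al. (2020), and put $\Lambda=\sum_{i>j^*}\lambda_i$. The covariances are *benign* if
$$\frac{\operatorname{tr}\Sigma}{n\|\Sigma\|}+\frac{j^*}n+\frac{n\sum_{i>j^*}\lambda_i^2}{\Lambda^2}\to0.$$

**Corollary 4.6 (Minimum norm interpolation).** *Suppose that the covariances are benign and that $\|\beta\|^2\|\Sigma\|$ and $\tau_n$ are bounded. (The last condition allows, for instance, $d\le2^{2^n}$.) Then $\hat\beta=X^+Y$ satisfies (a) if and only if $k_n\to\infty$.*

## 5. Hypercube Classifiers

### 5.1 Construction

The features $X_1,\dots,X_n$ are uniform on $\{0,1\}^d$, the labels come from a fixed function, and the loss is zero–one. We assume that $n\le2^{d/8}$ and that $d$ exceeds a universal constant. NDR's *antipodal classifier* errs exactly at those antipodes $\mathbf 1-X_i$ that are not themselves training points. Proofs for this section are in Appendix A.

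### 5.2 Failure of uniform convergence after forgetting

In the antipodal classifier, each training point spoils one test point. We obtain a harder example by letting each training point spoil a sparse pseudorandom set. All the candidates for that training point then spoil many test points in common.

**Theorem 5.1 (About $\log d$ bits are necessary).** *For each $p\in(0,1)$ there is an interpolating algorithm with $L_{\mathcal D}(\hat h)\le p$ and the following property. If*
$$2^k\le\frac{d}{16\log_2(2/p)}$$
*and, given $\mathcal F$, each $X_i$ has at most $2^k$ possible values, then $\mathrm{UC}^{1/2}(Q_{\mathcal F})\ge\frac16-p$.*

The hypothesis covers both forgetting $k$ bits in total and erasing $k$ bits of every example.

### 5.3 Introducing a surrogate classifier

Theorem 3.2 with $N\le2^{nd}$ gives the matching bound at once.

**Theorem 5.2 (About $\log d$ bits are sufficient).** *For every algorithm with $L_{\mathcal D}(\hat h)\le p$ a.s., where $0<p<1$, and all $k$ and $\eta$, some $\mathcal F$ forgetting at most $k$ bits in total satisfies*
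$$\mathrm{UC}^\eta(Q_{\mathcal F})\le\frac{2d}{2^k\log_2(1/p)}+p+\frac{2\sqrt p+2\ln(2/\eta)/n}{\ln(1/p)} .$$

Fix $\eta\le1/2$ and an accuracy $\varepsilon<1/6$. For all sufficiently small $p\ge2^{-d}$, the worst-case number of bits needed for $\mathrm{UC}^\eta\le\varepsilon$ is therefore
$$\log_2d-\log_2\log_2(1/p)+O_\varepsilon(1).$$
The antipodal classifier has exponentially small risk, so the two logarithms cancel up to a constant.

**Corollary 5.3 (The antipodal classifier).** *As $n\to\infty$, the antipodal classifier has an SGC surrogate forgetting at most $k_n$ bits if and only if $k_n\to\infty$.*

### 5.4 Interpreting the bounds

NDR place their surrogates between two extremes: conditioning on the whole sample and conditioning on nothing. Measured in bits, uniform convergence can set in very near the first extreme. On the hypercube it takes about $\log_2 d$ of the $nd$ bits in the sample.

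Our $\sigma$-fields depend on the law of $\hat h$, and we make no claim that they can be computed efficiently. Moreover, the datasets on one list need not resemble each other. Forgetting few bits is therefore not, by itself, evidence that a surrogate is close to the learned predictor.

## References

Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *PNAS* 117. Numbering follows arXiv:1906.11300.

Cranley, R. and Patterson, T. N. L. (1976). Randomization of number theoretic methods for multiple integration. *SIAM J. Numer. Anal.* 13.

Koehler, F., Zhou, L., Sutherland, D. J. and Srebro, N. (2021). Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting. *NeurIPS*.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*. Numbering follows arXiv:1603.00897.

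Nagarajan, V. and Kolter, J. Z. (2019). Uniform convergence may be unable to explain generalization in deep learning. *NeurIPS*.

Negrea, J., Dziugaite, G. K. and Roy, D. M. (2020). In defense of uniform convergence: generalization via derandomization with an application to interpolating predictors. *ICML*. Corrected version, arXiv:1912.04265.

Radhakrishnan, J. and Ta-Shma, A. (2000). Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Math.* 13.

Steinke, T. and Zakynthinou, L. (2020). Reasoning about generalization via conditional mutual information. *COLT*.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.

Zhou, L., Sutherland, D. J. and Srebro, N. (2020). On uniform convergence and low-norm interpolation learning. *NeurIPS*.

Zuckerman, D. (1997). Randomness-optimal oblivious sampling. *Random Structures & Algorithms* 11.

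## Appendix A. Proofs for hypercube classifiers

### Proof of Theorem 5.1

Identify examples with their features. Put
$$r=p/2,\qquad M=\lfloor d/(16\log_2(1/r))\rfloor,\qquad \epsilon=1/(1000n).$$
We may assume $M\ge1$. Note that $r^{-4M}\le2^{d/4}$.

*The algorithm.* Partition the cube into blocks $B_1,\dots,B_n$ with $\mathcal D(B_i)\ge0.9/n$. We need a subset $\Gamma(x)$ of the cube for each point $x$, such that $\Gamma(A)=\bigcap_{x\in A}\Gamma(x)$ satisfies
$$(1-\epsilon)r^{|A|}\le\mathcal D(\Gamma(A)\mid B_i)\le(1+\epsilon)r^{|A|}\qquad\text{for all $i$ and all }|A|\le2M.\tag{3}$$
Put each point in each $\Gamma(x)$ independently with probability $r$. By Chernoff's bound, a given instance of (3) fails with probability at most
$$2\exp(-\epsilon^2r^{2M}|B_i|/3)\le2\exp(-c2^{d/2}).$$
There are at most $2^{Cd^2}$ instances, so suitable sets exist.

Let $\hat h$ err exactly on
$$\bigcup_i\big(\Gamma(X_i)\cap B_i\big)\setminus\{X_1,\dots,X_n\}.$$
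It interpolates, and its risk is at most $(1+\epsilon)r\le p$.

*A bad sample.* Write $Q=Q_{\mathcal F}$ and $A_i=\{x:\mathbb P(X_i=x\mid\mathcal F)\ge1/(4M)\}$. Then $|A_i|\le M$, and $\mathbb P(X_i\in A_i\mid\mathcal F)\ge3/4$ by (1). At a point $x\in\Gamma(A_i)\cap B_i$, the loss of $Q$ is at least $3/4-\mathbb P(x\in S\mid\mathcal F)$. Its average over such points is at least
$$3/4-n/|\Gamma(A_i)\cap B_i|\ge0.74.$$

Generate $S'$ as follows. Independently of everything else, draw i.i.d. block labels $I_1,\dots,I_n$ with probabilities $\mathcal D(B_i)$. Given these labels and $\mathcal F$, draw the points $X'_j$ independently. If $j$ is the first index with its label, $X'_j$ is uniform on $\Gamma(A_{I_j})\cap B_{I_j}$. Otherwise it is uniform on $B_{I_j}$.

The expected number of distinct labels is at least $(1-e^{-0.9})n\ge0.59n$. Hence $\mathbb E[L_{S'}(Q)\mid\mathcal F]\ge0.43$. For any $G$ with $\mathbb P(Q\in G)\ge1/2$, it follows that
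$$\mathbb E\sup_{P\in G}L_{S'}(P)\ge0.215.\tag{4}$$

*The bad sample is nearly i.i.d.* Condition on the labels. Let $\varphi$ be the density of $S'$ relative to an i.i.d. sample with the same labels, and let $(\tilde A_i)$ be an independent copy of $(A_i)$. Under the i.i.d. law, the second moment of $\varphi$ is
$$\mathbb E\prod_{i\in\{I_1,\dots,I_n\}}\frac{\mathcal D(\Gamma(A_i\cup\tilde A_i)\mid B_i)}{\mathcal D(\Gamma(A_i)\mid B_i)\,\mathcal D(\Gamma(\tilde A_i)\mid B_i)}\le\Big(\frac{1+\epsilon}{(1-\epsilon)^2}\Big)^n\,\mathbb E\,r^{-\sum_{i\le n}|A_i\cap\tilde A_i|},$$
by (3). By the definition of $A_i$,
$$|A_i\cap\tilde A_i|\le4M\,\mathbb P(X_i\in\tilde A_i\mid\mathcal F,\tilde A).$$
The $X_i$ are i.i.d. and independent of $\tilde A$, so conditional Jensen gives
$$\mathbb E\,r^{-\sum_i|A_i\cap\tilde A_i|}\le\mathbb E\,r^{-4M\sum_i\mathbf 1\{X_i\in\tilde A_i\}}\le(1+2^{d/4}M2^{-d})^n .$$
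For large $d$ the second moment is therefore at most $1.004$. The law of $S'$ is then within $\frac12\sqrt{0.004}<0.032$ of $\mathcal D^n$ in total variation.

We may assume that all members of $G$ have risk at most $p$. Then (4) gives $\Delta_n(G)\ge0.183-p$. ∎

### Proof of Corollary 5.3

The risk is at most $n2^{-d}\le p:=2^{-7d/8}$. Theorem 5.2 with $\eta=1/n$ gives $\mathrm{UC}^\eta\le3\cdot2^{-k_n}+o(1)$, which proves sufficiency.

Conversely, let $G_n$ be typical for $Q$. By (1), with probability at least $1/2-o(1)$ the following all hold:

* $Q\in G_n$;
* $S$ contains no antipodal pair;
* $S$ has conditional mass at least $2^{-k_n-1}$.

On this event $Q$ has empirical risk at least $2^{-k_n-1}$ on the correctly labelled antipodes of $S$. These antipodes have law $\mathcal D^n$, so $\Delta_n(G_n)\ge2^{-k_n-2}-o(1)$. ∎

## Appendix B. Proofs for overparameterized linear regression

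### Proof of Lemma 4.1

Take a sample of size $m$. Put $e=Z/\|Z\|$ and $g=W^\top e$. Then $g$ is standard Gaussian and independent of $(Z,(I-ee^\top)W)$, and
$$\|Wv-Z\|^2=(\langle g,v\rangle-\|Z\|)^2+\|(I-ee^\top)Wv\|^2.$$
Consequently
$$m\,\mathbb E[L_S(P)-L_{\mathcal D}(P)\mid g]=P[\langle g,v\rangle^2]-2\,\mathbb E\|Z\|\,\langle g,Pv\rangle-P\|v\|^2 .$$
By Jensen's inequality, the left side of the lemma is at least
$$\mathbb E\sup_{P\in G}\big\{P[\langle g,v\rangle^2]\pm2\,\mathbb E\|Z\|\,\langle g,Pv\rangle\big\}.$$
Either sign may be used, because $g$ is symmetric. Averaging over the two signs gives the first bound. Dropping the square and using $2\mathbb E\|Z\|\ge\sigma\sqrt m$ gives the second. ∎

### Proof of Lemma 4.2

Let $G_n$ witness the SGC property. Discard its members with $P\|v\|^2>\sqrt n$. By bounded risk and Markov's inequality, the classes remain typical. Lemma 4.1 gives
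$$\mathbb E\sup_{P\in G_n}P[\langle g,v\rangle^2]\le\varepsilon_n^2m_n$$
for some positive $\varepsilon_n\to0$.

Let $K_n$ consist of all atoms of mass at least $\varepsilon_n2^{-k_n}$ of members of $G_n$. By (1), $K_n$ is typical for $\hat\beta$. The last display gives $w(K_n)^2\le\varepsilon_n2^{k_n}m_n$.

If $\hat\beta$ interpolates, then $Wv(\hat\beta)=Z$. The standard Gaussian vector $g=W^\top Z/\|Z\|$ thus satisfies $\langle g,v(\hat\beta)\rangle=\|Z\|$. Hence
$$w(K_n)^2\ge\mathbb E\big[\|Z\|^2\mathbf 1\{\hat\beta\in K_n\}\big]=(1-o(1))\sigma^2n.$$
When $m_n=n$, this forces $k_n\to\infty$. ∎

### Proof of Proposition 4.3

The $\sigma$-field will reveal whether $\hat\beta\in K$, and will reveal $S$ if not. We may therefore work with the law of $S$ conditioned on $\hat\beta\in K$.

Represent $b\in K$ by $\xi=(v(b),-\sigma)$, so that $L_{\mathcal D}(b)=\|\xi\|^2\le R^2$. An independent sample $S'$ defines a standard Gaussian matrix $A=(W',Z'/\sigma)$ with $L_{S'}(b)=\|A\xi\|^2/n$. With $\Psi$ as in (T2), every $P$ supported on $K$ satisfies
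$$|L_{S'}(P)-L_{\mathcal D}(P)|\le P\Psi^2/n+2R\sqrt{P\Psi^2/n}.\tag{5}$$
It suffices to construct $\mathcal F$ and a class $G$ that contains the surrogate with probability at least $1-2^{-\kappa_1}$ and has $\mathbb E\sup_{P\in G}P\Psi^2\le n\alpha^2$.

*Step 1: chaining.* Put $q=2^s$, $l_0=\kappa_1+s$ and $l_1=l_0+\lceil\log_2d\rceil$. By (T1) there are maps $\pi_l:K\to K$ for $l_0\le l\le l_1$, taking at most $2^{2^l}$ values each, with
$$\sum_l2^{l/2}\|\xi-\pi_l\xi\|\le Cw(K).$$
Set $\pi_{l_0-1}\xi=0$ and $\delta_l(\xi)=\|\pi_l\xi-\pi_{l-1}\xi\|$. Then
$$\sum_{l=l_0}^{l_1}2^{l/2}\delta_l\le\gamma:=Cw(K)+2^{l_0/2}R .$$
Let $a_l(\xi)$ be the least positive multiple of $(l-l_0+1)^{-2}$ that is at least $2^{l/2}\delta_l/\gamma$. It takes at most $(l-l_0+1)^2$ values, and $\sum_la_l\le3$.

Define
$$\zeta_l(\xi)=\frac{(\Psi(\pi_l\xi)-\Psi(\pi_{l-1}\xi))^2}{C_0\,\delta_l(\xi)^2},$$
with $0/0=0$. By (T2), $\mathbb Ee^{\zeta_l(\xi)}\le2$. Cauchy–Schwarz with weights $a_l$ gives
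$$\Psi(\xi)^2\le C\gamma^2\sum_{l=l_0}^{l_1}2^{-l}a_l(\xi)\zeta_l(\xi)+C(\|A\|+\sqrt n)^2\,2^{-l_1}w(K)^2.\tag{6}$$
Since $d\ge n$, the last term has expectation at most $Cw(K)^2/q$.

*Step 2: partitions.* For $l\ge\kappa_1$, let $\mathcal P_l$ be the partition of $K$ generated by the maps $\pi_m$ with $m\le l$ and the weights $a_m$ with $m\le l_0+2^{l/2}$. Here $m$ always lies in $[l_0,l_1]$. These partitions are finite, nested and eventually constant. They satisfy $\ln|\mathcal P_l|\le C2^l$, and $\zeta_l$ is constant on the cells of $\mathcal P_l$.

For $l\in[l_0,l_1]$, let $t(l)$ be the largest $t\le T$ with $\kappa_t\le l-s$. Then
$$l-l_0\le\kappa_{t(l)+1}\le2^{\kappa_{t(l)}/2}.$$
This follows from maximality if $t(l)<T$, and from the hypothesis on $T$ otherwise. Therefore
$$a_l\text{ is constant on the cells of }\mathcal P_{\kappa_{t(l)}},\qquad\ln|\mathcal P_{\kappa_{t(l)}}|\le C2^l/q.\tag{7}$$

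Choose $\Phi$ on $[0,1)$ carrying Lebesgue measure to the conditioned law of $S$, so that under $\hat\beta\circ\Phi$ every cell of every $\mathcal P_l$ pulls back to an interval. This is possible because the partitions are nested. From now on, cells are intervals, and $a_l,\zeta_l$ are functions on $[0,1)$.

*Step 3: the $\sigma$-field.* Draw independent uniform angles $\theta_{t,i}$ for $t\le T$ and $i\le q$. Let $\rho_{t,i}$ rotate each cell of $\mathcal P_{\kappa_t}$, viewed as a circle, through the fraction $\theta_{t,i}$ of its length. For $j\in\{1,\dots,q\}^T$, put
$$\rho_j=\rho_{T,j_T}\circ\dots\circ\rho_{1,j_1}.$$
These maps preserve Lebesgue measure. For any fixed angles we may thus realize $S=\Phi(\rho_JU)$, with $U$ and $J$ independent and uniform. Then $\mathcal F=\sigma(U)$ forgets at most $sT$ bits. At $U=u$ its surrogate $Q_u$ is the average over $j$ of the point masses at $\hat\beta(\Phi(\rho_ju))$.

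*Step 4: the class.* Fix $l\in[l_0,l_1]$. Rotations with $\kappa_t>l$ preserve every cell of $\mathcal P_l$. So the $\mathcal P_l$-cell of $\rho_ju$ depends on $j$ only through the coordinates with $\kappa_t\le l$, which we call *relevant*. There are at most $l$ of them, and they have at most $q^l\le2^{l^2}\le e^{C2^l}$ settings.

Each relevant rotation is a bijective piecewise translation with at most $2|\mathcal P_l|$ pieces. Numbers of pieces are subadditive under composition of such maps. Hence $[0,1)$ splits into at most
$$q^l(2l+1)|\mathcal P_l|\le e^{C_12^l}$$
intervals, on each of which the $\mathcal P_l$-cell of $\rho_ju$ is constant for every $j$. Here $C_1$ is universal.

Call $u$ *good* if, for every $l$, its interval has length at least $e^{-(C_1+1)2^l}$. The remaining points have measure at most $\sum_{l\ge\kappa_1}e^{-2^l}\le2^{-\kappa_1}$. Let $G=\{Q_u:u\text{ good}\}$. This class depends on the angles but not on $A$.

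*Step 5: one level.* Fix $l$ and write $t=t(l)$. A *line* is a set of $q$ indices $j$ that agree outside coordinate $t$. Put
$$H_l=\max_{\text{lines }L}\ \sup_{u\text{ good}}\ \sum_{j\in L}\zeta_l(\rho_ju),\qquad m_l=\max_{I\in\mathcal P_{\kappa_t}}\frac1{|I|}\int_Ie^{\zeta_l}.$$
Fix $u$, a line $L$, and the angles of all rounds other than $t$. The first $t-1$ rounds send $u$ to a point in some cell $I$ of $\mathcal P_{\kappa_t}$. Round $t$ produces $q$ independent uniform points of $I$. Later rounds preserve both $I$ and Lebesgue measure. It follows that
$$\mathbb E_\theta\exp\sum_{j\in L}\zeta_l(\rho_ju)\le m_l^q .$$
Sum over the settings of the relevant coordinates, and bound the supremum over good $u$ by an integral as in (2). This gives $\mathbb E_\theta e^{H_l}\le e^{C2^l}m_l^q$. Also, by (7),
$$\mathbb E_Am_l\le2|\mathcal P_{\kappa_t}|\le e^{C2^l/q}.$$
Two applications of Markov's inequality now yield
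$$\mathbb P_{A,\theta}\big(H_l>(C+2x)2^l\big)\le2\exp(-x2^{l-s}).$$
Summing over $l\ge l_0$ and integrating over $x\ge1$, we obtain $\mathbb E\max_l2^{-l}H_l\le C$.

*Step 6: summing the levels.* The points $\rho_ju$ along a line lie in one cell of $\mathcal P_{\kappa_{t(l)}}$. By (7), $a_l$ is constant on them. For good $u$, therefore,
$$Q_u(a_l\zeta_l)\le(H_l/q)\,Q_ua_l.$$
Since $\sum_lQ_ua_l\le3$, inequality (6) gives
$$\mathbb E_{A,\theta}\sup_{P\in G}P\Psi^2\le\frac{C\gamma^2}q\,\mathbb E\max_l2^{-l}H_l+\frac{Cw(K)^2}q\le C\big(2^{-s}w(K)^2+2^{\kappa_1}R^2\big).$$
Fix angles that do at least as well as the average. ∎

### Proof of Theorem 4.4

Lemma 4.2 gives (a)$\Rightarrow$(c). Applied with $\mathcal F_n=\sigma(S)$, zero forgotten bits and $m_n=2^{k_n}n$, it also gives (b)$\Rightarrow$(c).

Assume (c). Intersect $K_n$ with $\{L_{\mathcal D}\le R_n^2\}$, where $R_n\to\infty$ as slowly as needed. The classes remain typical. Then (T2) and (5), at sample size $2^{k_n}n$, give (b).

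For (a), apply Proposition 4.3 with $T=1$, $s=k_n$ and $\kappa_1=\lceil2\log_2(1+\log_2d)\rceil$. Here $\kappa_1\to\infty$, $\kappa_2\ge\log_2d$, and $2^{\kappa_1}=O(\log^2d)=o(n)$. So $\alpha^2+2R_n\alpha\to0$ when $R_n$ grows slowly enough. ∎

### Proof of Theorem 4.5

Write $\exp^{(t)}$ for the $t$-fold iterate of $x\mapsto2^x$, and take $n$ large.

*Sufficiency.* This part needs only $d\ge n$. Let $\kappa_1=\lceil\frac12\log_2n\rceil$. Then $\kappa_3\ge n$ and $\kappa_{t+2}\ge2^{\kappa_t}$ for all $t$, so
$$\kappa_{2\tau_n+3}\ge\exp^{(\tau_n)}(n)\ge d.$$
Apply Proposition 4.3 with $T=2\tau_n+2$ and $s=\lfloor k_n/T\rfloor\to\infty$, truncating the risk at a slowly growing level as above.

*Necessity.* Pass to a subsequence on which $k_n=O(\tau_n)$ and $\tau_n$ either is bounded or diverges. We describe the counterexample through $v(\hat\beta)$. It is tailored to $\Sigma$ and $\beta$, just as the antipodal classifier is tailored to its target.

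*Step 1: a tree.* Suppose $\tau_n\to\infty$, and put $T=\lfloor\tau_n/5\rfloor$. Build a rooted tree of depth $T$, numbering the nodes in breadth-first order by $m(u)=n+T+1,\ n+T+2,\dots$. Give each node $u$ of depth less than $T$ exactly $2^{2^{m(u)+1}}$ children. The purpose is that each node acts at its own level of chaining.

The largest number $x_t$ at depth $t$ satisfies $x_{t+1}\le\exp^{(3)}(x_t)$, and $x_0\le\exp^{(T+1)}(n)$. Hence
$$x_T+n^2+1\le\exp^{(4T+2)}(n)\le\exp^{(\tau_n-1)}(n)<d .$$
We can therefore assign one coordinate of $\mathbb R^d$ to each node, reserve a block of $n^2$ further coordinates, and keep one spare.

To a leaf with path $u_0,\dots,u_T$, attach the vector
$$\phi=\frac1T\sum_{t=0}^{T-1}2^{-m(u_t)/2}e_{u_{t+1}}.$$

*Step 2: the algorithm.* Use the spare column of $W$ as a random seed to walk from the root to a leaf, choosing children uniformly. With $W_2$ the reserved $n\times n^2$ block of $W$, set
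$$v_1=\sigma\sqrt n\,\phi,\qquad v_2=W_2^+(Z-Wv_1),\qquad v(\hat\beta)=v_1+v_2,$$
where $v_2$ occupies the reserved coordinates. This algorithm interpolates. We have $\|v_1\|^2\le\sigma^2n2^{-n}$, and the inverse Wishart mean gives
$$\mathbb E\|v_2\|^2=\frac{n(\sigma^2+\mathbb E\|v_1\|^2)}{n^2-n-1}.$$
Thus $\mathbb EL_{\mathcal D}(\hat\beta)\to\sigma^2$.

With probability tending to one, $\|v_2\|^2\le4\sigma^2/n$. The corresponding ball in $\mathbb R^{n^2}$ has squared width $4\sigma^2n$. Moreover, every leaf satisfies
$$|\langle g,\phi\rangle|\le\max_u\ \max_{u'\text{ child of }u}2^{-m(u)/2}|g_{u'}|.$$
The numbers $m(u)$ are distinct, so a union bound shows that this maximum has second moment at most $C$. The algorithm is therefore borderline.

Off the subsequence, or if $\tau_n$ is bounded on it, use the same algorithm with $v_1=0$. In the bounded case $k_n\not\to\infty$, and Lemma 4.2 finishes the proof. We continue with the divergent case.

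*Step 3: the surrogate means have large width.* Let $\mathcal F_n$ forget at most $k=k_n$ bits, and let $G$ be typical for its surrogate. We may assume that each $P\in G$ is supported on at most $2^k$ outputs of the algorithm and has $P\|v\|^2\le1$. Apply (T1) to $V=\{P\phi:P\in G\}$, obtaining sets $V_l$.

Call a child of $u$ *marked* if some vector in $V_{m(u)}$ is nonzero at its coordinate. At most $2^k2^{2^{m(u)}}$ children of $u$ are marked, which is a fraction at most $2^k2^{-2^{m(u)}}$. The random path therefore meets a marked node with probability at most $T2^k2^{-2^{n+T}}$. This tends to zero, since $k=O(T)$.

So some $P\in G$ gives mass at least $1/2$ to paths with no marked node. Let $P'$ be the law of the path under $P$, conditioned on that event. Write $P'(u)$ for the probability of visiting $u$, and $H_u$ for the entropy in bits of the next step given a visit to $u$.

Every vector in $V_{m(u)}$ vanishes at the unmarked children of $u$. Every probability vector $(p_i)$ with entropy $H$ satisfies $\sum_ip_i^2\ge2^{-H}$. These two facts give, for each internal node $u$,
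$$2^{m(u)/2}\operatorname{dist}(P\phi,V_{m(u)})\ge\frac1{2T}\Big(\sum_{u'\text{ child of }u}P'(u')^2\Big)^{1/2}\ge\frac{P'(u)}{2T}\,2^{-H_u/2}.$$
Over internal nodes, $\sum_uP'(u)=T$. The chain rule for entropy gives $\sum_uP'(u)H_u\le k$. Since the $m(u)$ are distinct, (T1) and Jensen's inequality yield
$$C\,\mathbb E\sup_{P\in G}\langle g,P\phi\rangle\ge\frac12\sum_u\frac{P'(u)}T\,2^{-H_u/2}\ge\frac12\,2^{-k/(2T)} .$$

Averaging over the remaining coordinates of $g$ shows that
$$\mathbb E\sup_{P\in G}\langle g,Pv\rangle\ge\sigma\sqrt n\;\mathbb E\sup_{P\in G}\langle g,P\phi\rangle.$$
The second bound of Lemma 4.1 now gives
$$\Delta_n(G)\ge c\,\sigma^2\,2^{-k/(2T)}-1/n .$$
Since $k=O(T)$, this stays bounded away from zero. ∎

### Proof of Corollary 4.6

Under these hypotheses $\mathbb EL_{\mathcal D}(\hat\beta)\to\sigma^2$ (NDR, Theorem 5.4). Necessity then follows from Lemma 4.2. By the sufficiency part of Theorem 4.5, it remains to show that $\hat\beta$ is borderline.

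With probability tending to one, the least eigenvalue of $XX^\top$ is at least $c\Lambda$ (Bartlett et al., 2020, Lemma 10). Since $\hat\beta-\beta=(X^+X-I)\beta+X^+Z$, the classes
$$K_n=\{b:\ \|v(b)\|\le1,\ \ \|b-\beta\|^2\le\|\beta\|^2+C\sigma^2n/\Lambda\}$$
are typical. Split $v(b)$ into its first $j^*$ eigendirections and the rest. Using the first constraint on the former part and the second constraint on the latter,
$$w(K_n)^2\le2j^*+2\Lambda\big(\|\beta\|^2+C\sigma^2n/\Lambda\big).$$
This is $O(n)$, because $j^*=o(n)$ and $\Lambda\|\beta\|^2\le\|\beta\|^2\operatorname{tr}\Sigma=o(n)$. ∎
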